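# Counting the Solutions of the Likelihood Equations of Pseudo-Independent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

To score a pseudo-independent (PI) model, one must count its parameters and fit it to the data. The first task has a simple solution. We ask for the algebraic complexity of the second, measured by the maximum likelihood (ML) degree. A full PI model over $n$ binary variables has only $n+1$ parameters. We give an exact formula for its ML degree and show that this degree is $2^{n^2+o(n)}/\sqrt{n!}$. For any fixed cardinality $D\ge3$, the degree is $\binom{\omega_g}{\omega_f}e^{o(\omega_f)}$, where $\omega_f$ and $\omega_g$ count the parameters of the PI model and of an unconstrained model. We also obtain a closed form for a family of partial PI models.

## 1 Introduction

In a PI model, a group of variables is dependent although certain of its subgroups are independent. Such models defeat learning algorithms that add one link at a time [15]. To let a scoring metric treat them fairly, Xiang, Lee and Cercone [14] counted their parameters and found them far more compact than general models.

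The parameter count is one of the two terms in the usual scores. The other is the maximized likelihood. For a Bayesian network with complete data, the maximizer is a rational function of the data. It is natural to ask what takes the place of this fact for a PI model, and whether a compact PI model has simple likelihood equations.

We answer by counting the solutions of these equations. For full PI models whose variables have any fixed cardinality, we determine the count up to a factor subexponential in the number of parameters. For non-binary variables, almost as many solutions occur as there are ways to choose one cell of the joint table per parameter. For binary variables there are more still. The excess is the typical determinant of a random 0/1 matrix.

## 2 Background

Let $X_1,\dots,X_n$ be variables, where $X_i$ takes values in $\{0,\dots,D_i-1\}$ and $D_i\ge2$. A configuration $x$ is called a *cell*. Put
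$$N=\prod_i D_i,\qquad r=\prod_i(D_i-1),\qquad m=\sum_i(D_i-1).$$
For a joint distribution $P=(P_x)$ with marginals $p_i$, write $p(x)=\prod_i p_i(x_i)$.

In a *full PI model*, $n\ge3$ and every $n-1$ variables are mutually independent, but all $n$ are not. Let $\mathcal C$ be the space of arrays that sum to zero along every axis-parallel line of cells. It has dimension $r$. The independence condition says that
$$P_x=p(x)+c_x,\qquad c\in\mathcal C. \tag{1}$$
Thus the model has $\omega_f=r+m$ parameters [14], whereas a general model has $\omega_g=N-1$.

In a *partial PI model*, the variables are divided into blocks, and any selection of one variable per block is mutually independent. Eqn (1) again applies, with $\mathcal C$ replaced by the space of arrays whose marginal on each such selection is zero.

Both definitions also require collective dependence, which is a condition of non-equality. For full models it only excludes $c=0$. We fit over the whole family (1).

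Now let the parameters be complex. They can be recovered as polynomials in $P$. Hence the set $U$ of arrays (1) with all $P_x\ne0$ is a smooth, irreducible, closed subvariety of $(\mathbb C^*)^N$. Given cell counts $u=(u_x)$, the log-likelihood is $\ell_u=\sum_xu_x\log P_x$.

**Definition 1 (ML degree [4])** *The ML degree $\mu$ is the number of solutions of $d\ell_u=0$ in $U$ for generic $u\in\mathbb C^N$.*

The pairs consisting of a solution and its data form a vector bundle over $U$, which is irreducible of dimension $N$. So $\mu$ is the degree of the ML estimate as an algebraic function of the data. For generic $u$, the solutions are nondegenerate and avoid any prescribed proper subvariety of $U$. Nondegenerate solutions survive perturbation, so their number for any particular $u$ is at most $\mu$.

We write $\chi$ for the Euler characteristic. It is additive over partitions into complex algebraic pieces.

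**Theorem 2 (Huh [8])** *A smooth, irreducible, closed subvariety $U$ of $(\mathbb C^*)^N$ has ML degree $(-1)^{\dim U}\chi(U)$.*

## 3 Why Count the Solutions?

A rational formula for the estimate requires $\mu=1$. More generally, $\mu$ is the number of candidates met by a method that certifies the global maximum by solving the likelihood equations completely.

Drton and Richardson [5] fit related marginal independence models iteratively. The closest earlier work is that of Boege, Petrović and Sturmfels [3]. They study a class of models that contains the families (1), and they find ML degrees of small instances by computer. The formula of [4] for generic polynomial models does not give the degree here, because the hypersurfaces $P_x=0$ intersect very degenerately. We know of no earlier formula or growth rate for PI models.

Several tools below are borrowed. Computing ML degrees by stratification, and finding solutions by letting counts tend to zero, are techniques from [1, 7]. Section 4 adapts to a torus the method of Zuev [16] and of Kahn, Komlós and Szemerédi [10] for counting threshold functions, and uses a sum over flags as in Irmatov [9].

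## 4 ML Degree of Binary Full PI Models

When all $D_i=2$, write $p_i$ for $P(X_i=1)$ and $|x|=\sum_ix_i$. Eqn (1) becomes
$$P_x=\prod_i p_i^{x_i}(1-p_i)^{1-x_i}+(-1)^{|x|}t.$$
Denote the ML degree by $\mu_n$.

In $\mathbb Z^{k+1}$, with unit vectors $e_0,\dots,e_k$, let
$$\mathcal V_k=\{(1,x):x\in\{0,1\}^k\},\qquad \mathcal A_k=\mathcal V_k\cup\{e_1,\dots,e_k\}.$$
Define
$$R_k=\sum_{S\subseteq\mathcal A_k,\ \operatorname{rank}S=k+1}(-1)^{|S|-k-1}\,[\mathbb Z^{k+1}:\mathbb ZS]. \tag{2}$$
This is the number of regions into which the equations $\langle a,\theta\rangle=0$, $a\in\mathcal A_k$, cut the torus $(\mathbb R/\mathbb Z)^{k+1}$ [11].

For example, $R_0=1$. The sets $\mathcal A_1$ and $\mathcal A_2$ are the positive roots of types $A_2$ and $A_3$, which gives $R_1=2$ and $R_2=6$. The set $\mathcal A_3$ consists of all positive roots of type $D_4$ but one. The full $D_4$ arrangement has 48 simplicial regions and hence 120 walls, ten for each of its twelve roots. So $R_3=48-10=38$.

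**Theorem 3 (Exact binary degree)** *For $n\ge2$,*
$$\mu_n=-1+\sum_{k=0}^n\binom nk(-2)^{n-k}R_k.$$

Proof: Let $Y_k$ be the set of $y\in(\mathbb C^*)^{k+1}$ with $y^a\ne1$ for all $a\in\mathcal A_k$. The subgroup defined by $y^a=1$ for $a\in S$ has $[\mathbb Z^{k+1}:\mathbb ZS]$ points if $S$ has full rank. Otherwise its Euler characteristic is zero. Inclusion–exclusion gives $\chi(Y_k)=(-1)^{k+1}R_k$.

The part of $U$ with $t=0$ is $(\mathbb C\setminus\{0,1\})^n$, of Euler characteristic $(-1)^n$. Split the rest according to the set $J=\{i:p_i\in\{0,1\}\}$ and the vector $\xi=(p_i)_{i\in J}$. On one such piece, put
$$y_i=-\frac{p_i}{1-p_i}\quad(i\notin J),\qquad y_0=-\frac{(-1)^{|\xi|}}{t}\prod_{i\notin J}(1-p_i).$$
Each $y_i$ with $i\notin J$, $i\ge1$, ranges over $\mathbb C^*\setminus\{1\}$, and $y_0$ ranges over $\mathbb C^*$. A cell that disagrees with $\xi$ on $J$ has $P_x=\pm t\ne0$. Every other cell has
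$$P_x=(-1)^{|x|}\,t\,\Big(1-y_0\prod_{i\notin J}y_i^{x_i}\Big).$$
So the piece is isomorphic to $Y_k$, where $k=n-|J|$. There are $\binom nk2^{n-k}$ such pieces. Add their Euler characteristics and apply Theorem 2. □

For $n=2$ the family is unconstrained, and the formula gives $\mu_2=1$, as it must. For three pairwise independent bits it gives $\mu_3=17$.

To find the growth rate, we remove the signs from (2). For $v\in(\mathbb C^*)^{n+1}$, put $\mathcal A(v)=\{a\in\mathcal A_n:v^a=1\}$. A linear basis $B\subseteq\mathcal A_n$ satisfies $B\subseteq\mathcal A(v)$ for exactly $|\det B|$ points $v$. We call them the *vertices* of $B$. They are the characters of the group $\mathbb Z^{n+1}/\mathbb ZB$.

**Lemma 4 (Flag sum)** *Let $d=n+1$. Then $R_n\le\sum_B|\det B|$, summed over unordered bases. Moreover,*
$$R_n=\sum_{(a_1,\dots,a_d)}\ \sum_v\ \prod_{k=1}^d\frac1{|F_k|},\qquad F_k=\mathcal A(v)\cap\operatorname{span}(a_1,\dots,a_k),$$
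*where the sums run over ordered bases in $\mathcal A_n$ and their vertices.*

Proof: By (2), $R_n$ is the sum over $v$ of $\sum_S(-1)^{|S|-d}$, where $S$ runs over the full-rank subsets of $\mathcal A(v)$. Fix a linear order on $\mathcal A_n$. By Whitney's broken circuit theorem [2], the inner sum counts the ordered bases in $\mathcal A(v)$ with $a_k=\min F_k$ for all $k$. Such a basis is listed in decreasing order, which proves the inequality.

Now choose the order at random. The event $a_d=\min F_d$ has probability $1/|F_d|$. Given this event, the order on $F_{d-1}$ is still uniform. Continuing downward gives the product. □

We use three results on independent uniform vectors $\xi_1,\dots,\xi_d\in\{\pm1\}^d$. For $w\in\mathbb R^d$, let $\rho(w)=\max_s\Pr(\langle w,\xi\rangle=s)$, where $\xi$ is a uniform sign vector.

* **(A)** With probability $1-o(1)$, $|\det(\xi_1,\dots,\xi_d)|\ge\sqrt{d!}\,2^{-o(d)}$ (Tao and Vu [12]).
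* **(B)** There is a constant $C$ such that, with probability $1-o(1)$, the span of $\xi_1,\dots,\xi_{d-C}$ contains no sign vectors except these and their negatives [10].
* **(C)** Let $w$ be a unit normal to $\xi_1,\dots,\xi_{d-1}$. Then $\mathbb E\rho(w)\le2^{-d+o(d)}$, the expectation being restricted to the event that these vectors are linearly independent (Tikhomirov [13]).

Statement (C) is the structural estimate established in the proof of Theorem A of [13, Section 5]. There it is shown, for each $\varepsilon>0$, that the concentration threshold of $w$ is $O((\frac12+\varepsilon)^d)$ outside an event of probability $O((\frac12+\varepsilon)^d)$. The threshold bounds $\rho(w)$ up to a constant factor.

**Theorem 5 (Binary growth)** *As $n\to\infty$,*
$$\mu_n=(1+o(1))R_n=\frac{2^{\,n^2+o(n)}}{\sqrt{n!}}.$$

Up to a factor $2^{o(n)}$, this is the product of two quantities. One is $\binom{2^n}{n+1}$, the number of ways to select $n+1$ cells. The other is $\sqrt{n!}/2^n$, the typical number of vertices at which the selected cells vanish together.

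Proof: Let $d=n+1$ and $N=2^n$.

*Upper bound.* By the Cauchy–Binet formula and a Schur complement,
$$\sum_B(\det B)^2=\det\sum_{a\in\mathcal A_n}aa^{\mathsf T}=N(N/4+1)^n.$$
Lemma 4 and the Cauchy–Schwarz inequality give
$$R_n\le\Big[\binom{N+n}{d}N(N/4+1)^n\Big]^{1/2}=(1+o(1))\frac{2^{n^2}}{\sqrt{d!}}. \tag{3}$$

*Lower bound.* Draw the members of $B=(a_1,\dots,a_d)$ independently and uniformly from $\mathcal V_n$. The linear map that sends $(1,x)$ to $(1,2x-\mathbf 1)$ has determinant $2^n$. Apply it to each $a_j$ and multiply the result by an independent random sign. This gives the rows of a uniform sign matrix $\Xi$.

By (A), with probability $1-o(1)$,
$$|\det B|\ge2^{-n-o(n)}\sqrt{d!}. \tag{4}$$
Each cofactor of $\Xi$ has mean square $(d-1)!$. By Markov's inequality, with probability $1-o(1)$ all cofactors have absolute value at most $d^2\sqrt{(d-1)!}$. Let $\mathcal E$ be the event that both estimates hold. On $\mathcal E$, all entries of $\Xi^{-1}$ have absolute value at most $2^{o(n)}$.

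We next bound the sets $F_k$. By (B), with probability $1-o(1)$, the span of $a_1,\dots,a_{d-C}$ contains no further member of $\mathcal V_n$. If it contained some $e_i$ with $i\ge1$, it would contain a neighbour $a_1\pm e_i\in\mathcal V_n$. That neighbour would have to be one of the $a_j$, which has probability $o(1)$. Hence, with probability $1-o(1)$, every vertex of $B$ satisfies
$$|F_k|=k\qquad(k\le d-C). \tag{5}$$

For the last $C$ values of $k$, we use $F_k\subseteq\mathcal A(v)$. Assume $\mathcal E$, and draw one more vector $a_{d+1}$ uniformly from $\mathcal V_n$. Let $\sum_{j\le d+1}z_ja_j=0$ be the primitive integer relation. The order of $a_{d+1}$ in $\mathbb Z^d/\mathbb ZB$ is $|z_{d+1}|$. So a uniform vertex $v$ of $B$ has $a_{d+1}\in\mathcal A(v)$ with probability $1/|z_{d+1}|$.

The bound on $\Xi^{-1}$ gives $\|z\|_1\le2^{o(n)}|z_{d+1}|$. A signed sum of the entries of $z$ takes at most $\|z\|_1+1$ values. Therefore
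$$\frac1{|z_{d+1}|}\le2^{o(n)}\rho(z).$$
Up to the signs of its entries, $z$ is normal to the $d$ columns of a uniform $(d+1)\times d$ sign matrix. Applying (C) in dimension $d+1$ gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,|\mathcal A(v)|\big]\le n+N\,2^{-n+o(n)}=2^{o(n)}.$$
By Markov's inequality, with probability $1-o(1)$ at least half of the vertices of $B$ have $|\mathcal A(v)|\le2^{o(n)}$. Together with (4), (5) and Lemma 4, this yields
$$R_n\ge N^d\cdot2^{-n-o(n)}\sqrt{d!}\cdot\frac{2^{-o(n)}}{(d-C)!}=\frac{2^{n^2-o(n)}}{\sqrt{n!}}.$$

Finally, by (3), the terms with $k<n$ in Theorem 3 total $O(3^n2^{(n-1)^2}/\sqrt{n!})$. This is $o(R_n)$. □

Result (C) is needed only to sharpen the error term. The trivial bound $|\mathcal A(v)|\le N+n$ already gives $R_n=2^{n^2+O(n)}/\sqrt{n!}$.

## 5 ML Degree of Non-Binary Full PI Models

Call a set $B$ of $r$ cells a *cell basis* if an array in $\mathcal C$ is determined by its entries on $B$. The hypercube elimination of [14] produces one cell basis. We show that, apart from a set of reserved cells, every cell basis contributes its own solution of the likelihood equations.

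Let $Z$ be the set of cells with at most two nonzero coordinates.

**Lemma 6 (One solution per basis)** *Let $B_0$ be a cell basis and $G=Z\cup B_0$. Then $\mu$ is at least the number of cell bases disjoint from $G$.*

Proof: Let $B$ be such a basis. Use as coordinates the $m$ marginal parameters $q=(p_i(a))_{a\ne0}$ and the $r$ joint parameters $s=(P_y)_{y\in B}$. Let $S_B$ be the set $s=0$. For $x\notin B$, the polynomial $P_x$ is not identically zero on $S_B$, because $S_B$ contains the point mass at $x$.

We choose data in three steps. Each step is carried out for all of the finitely many $B$ at once.

*Step 1.* The cells with exactly one nonzero coordinate correspond to the coordinates $q_j$. Give them the weights $\varepsilon\alpha_j$, with each $\alpha_j$ near 1. Give the zero cell weight 1, and all other cells weight 0.

On $S_B$ we have $c=O(|q|^2)$, because $c=-p$ on $B$ and $B$ avoids $Z$. With $q=\varepsilon z$, it follows that
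$$\varepsilon^{-1}\ell_u|_{S_B}=\text{constant}+\sum_j(\alpha_j\log z_j-z_j)+O(\varepsilon),$$
where the error is analytic near $z=\alpha$. For small $\varepsilon$ there is thus a nondegenerate critical point $z\approx\alpha$, and the map from $\alpha$ to this point is locally invertible. Choose $\alpha$ so that no $P_x$ with $x\notin B$ vanishes there.

For all nearby data $u$ supported on $G$, this critical point continues analytically as $q_B(u)$. For $y\in B$, let $\lambda_y(u)$ be the value of $\partial\ell_u/\partial s_y$ at $(q_B(u),0)$.

*Step 2.* We claim that the differentials $dP_x$, $x\in G$, span the cotangent space at the point found in Step 1. For $j\ne i$, consider the lines in direction $j$ through the zero cell and through the cell whose only nonzero coordinate is $x_i=a$. Both lie in $Z$, and the ratio of their sums is $p_i(a)/p_i(0)$. So a tangent vector killed by all these differentials leaves the marginals fixed. It then leaves $c$ fixed on $B_0$, and hence is zero.

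It follows that some data $u'$ supported on $G$ have $d\ell_{u'}=ds_y$ at this point. Adding a small multiple of $u'$ leaves $q_B$ unchanged and changes $\lambda_y$. So no $\lambda_y$ vanishes identically. Fix nearby data $u$ for which all of them are nonzero.

*Step 3.* Give every cell outside $G$ the weight $\eta$, and substitute $s=\eta\sigma$. The likelihood equations become
$$\frac{\partial\ell_u}{\partial q}(q,0)+O(\eta)=0,\qquad \frac{\partial\ell_u}{\partial s_y}(q,0)+\frac1{\sigma_y}+O(\eta)=0\quad(y\in B).$$
At $\eta=0$ they have the solution $q=q_B(u)$, $\sigma_y=-1/\lambda_y(u)$. The Jacobian there is block triangular and invertible. For small $\eta\ne0$ we therefore get a nondegenerate solution in $U$. As $\eta\to0$, it tends to an array whose set of zero cells is exactly $B$. Different bases thus give different solutions. □

To count cell bases, identify the cells with the group $\prod_i\mathbb Z/D_i$. Its characters $\psi_a$ with all $a_i\ne0$ form a basis of $\mathcal C$ over $\mathbb C$. Let $\Lambda$ be the set of these $a$, and put
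$$v_x=(\psi_a(x))_{a\in\Lambda}\in\mathbb C^r.$$
We apply the words *rank*, *span* and *independent* to cells through these vectors. Cell bases are the independent sets of size $r$.

**Lemma 7 (Extension)** *Suppose that $T=\lfloor(1-|Z|2^{-n})N/r\rfloor\ge2$. Then $B_0$ can be chosen so that every independent set of $k$ cells outside $G$ lies in at least $(T-1)^{r-k}$ cell bases disjoint from $G$. In particular, $\mu\ge(T-1)^r$.*

Proof: Translates of a cell basis are cell bases. Averaging over them shows that any set $S$ of cells has rank at least $r|S|/N$. So a subspace of dimension $j<r$ misses at least $(r-j)N/r$ cells.

It also misses at least $2^n$ cells. Indeed, some nonzero array in $\mathcal C$ vanishes on the cells of the subspace. Such an array has at least two nonzero slices, and so by induction has at least $2^n$ nonzero entries.

Hence the subspace misses at least $T(r-j)$ cells outside $Z$. By Edmonds' packing theorem [6], this condition gives $T$ disjoint cell bases outside $Z$. Take one of them as $B_0$. An independent set of size $j$ can be enlarged from the other $T-1$ bases in at least $(T-1)(r-j)$ ways. Multiply over $j=k,\dots,r-1$ and divide by $(r-k)!$. The last assertion follows from Lemma 6 with $k=0$. □

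As an example, take the model in [14] with three binary, four ternary and three four-valued variables. Here $N=41472$, $r=432$ and $|Z|=198$, so $T=77$. The model has 452 parameters, and its ML degree is at least $76^{432}>10^{812}$.

To obtain the correct growth rate, we need to know that a few random cells seldom determine another.

**Lemma 8 (Random cells)** *Fix $D$ and $\varepsilon>0$. Suppose that all $D_i\le D$ and $r\to\infty$. Uniformly for $k\le(1-\varepsilon)r$, a uniform random cell lies in the span of $k$ further independently drawn uniform cells with probability $o(1)$.*

Proof: Let $\Pi$ be the orthogonal projection onto the span. Put
$$f(x)=\frac{v_x^*\Pi v_x}{r}=\sum_hf_h\psi_h(x),\qquad f_h=\frac1r\sum_{a,b\in\Lambda,\ b-a=h}\Pi_{ab}.$$
A cell $x$ in the span has $f(x)=1$, whereas $f_0\le1-\varepsilon$. By Chebyshev's inequality, it suffices to prove that $\mathbb E\sum_{h\ne0}|f_h|^2\to0$.

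Let $n'$ be the number of non-binary variables, so that $n'\to\infty$ and $r\ge2^{n'}$. Put $w=\lceil\sqrt{n'}\rceil$. The sum defining $f_h$ has
$$r\prod_{i:h_i\ne0}\frac{D_i-2}{D_i-1}$$
terms, and $\sum_{a,b}|\Pi_{ab}|^2\le r$. By Cauchy–Schwarz, the $h$ with at least $w$ nonzero coordinates contribute at most $(1-1/D)^w$ in total.

Among the other $h\ne0$, at most $(n'D)^w$ have a nonempty sum. For each of them, $\mathbb Ef_h=0$ by translation invariance. Also $rf_h=\operatorname{tr}(\Pi M_h)$ for a matrix $M_h$ of norm at most 1. Replacing one sampled cell changes $\Pi$ by a difference of two projections of rank at most one, and so changes $f_h$ by at most $2/r$. The Efron–Stein inequality gives $\mathbb E|f_h|^2\le2/r$.

The total is at most $(1-1/D)^w+2(n'D)^w2^{-n'}$, which tends to zero. □

**Theorem 9 (Non-binary growth)** *Let $n\to\infty$, with the $D_i$ bounded and $r/n^2\to\infty$. Then the full PI model has*
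$$\mu=\binom{\omega_g}{\omega_f}e^{o(\omega_f)}=\Big((e+o(1))\frac{\omega_g}{\omega_f}\Big)^{\omega_f}.$$

The hypothesis holds as soon as $3\log_2n$ of the variables are non-binary. The ratio $\omega_g/\omega_f$ is the factor by which the PI model is more compact than a general model. The theorem says that the ML degree per parameter is $e$ times this same factor.

Proof: We have $r=o(N)$ and $m\log N=O(n^2)=o(r)$. It therefore suffices to show that $\mu=(eN/r)^re^{o(r)}$.

*Upper bound.* Introduce unknowns $z_x$, and write the likelihood equations as
$$z_xP_x=u_x,\qquad \sum_xz_x\frac{\partial P_x}{\partial c}=0,\qquad\sum_xz_x\frac{\partial P_x}{\partial q}=0.$$
The groups of unknowns $z,c,q$ have sizes $N,r,m$. In these groups, $N$ equations have degrees at most $(1,1,n)$, another $r$ have degrees $(1,0,0)$, and the last $m$ have degrees at most $(1,0,n)$. The multihomogeneous Bézout bound on isolated solutions gives
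$$\mu\le\binom Nr\binom{N-r+m}{m}n^m\le(eN/r)^re^{O(n^2)}.$$

*Lower bound.* Take $G$ from Lemma 7. Since $|Z|=O(n^2)$, we have $|G|=o(N)$, and $T-1\ge N/(2r)$ for large $n$.

Fix a small $\varepsilon>0$, and put $K=\lfloor(1-\varepsilon)r\rfloor$ and $k=\lfloor(1-2\varepsilon)r\rfloor$. Draw $K$ cells independently and uniformly. Discard each cell that lies in $G$ or in the span of its predecessors. By Lemma 8, the expected number discarded is $o(r)$. So at least half of all sequences contain $k$ independent cells outside $G$.

If $I$ is the number of independent $k$-sets outside $G$, it follows that
$$\tfrac12N^K\le I\,k!\binom KkN^{K-k}.$$
Extend each of these sets by Lemma 7. A cell basis arises at most $\binom rk$ times. Lemma 6 and Stirling's formula now give
$$\mu\ge\frac{N^k}{2\,k!}\Big(\frac N{2r}\Big)^{r-k}\binom rk^{-2}\ge\Big(\frac{eN}r\Big)^r\exp\big(-O(\varepsilon\log\tfrac1\varepsilon)\,r-o(r)\big).$$
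Let $\varepsilon\to0$. □

## 6 ML Degree of Partial PI Models

The partial PI models parameterized in [14] have one block with several variables, and all other blocks are singletons. Let $L$ be the number of joint configurations of the singletons.

**Theorem 10 (Partial PI degree)** *For these models, $\mu$ is a finite sum $\sum_{j\ge1}\gamma_j\,j^L$, where the integers $\gamma_j$ depend only on the cardinalities in the large block. If that block consists of two binary variables, then*
$$\mu=4\cdot3^L-8\cdot2^L+5.$$

Proof: Let $x$ and $z$ be configurations of the large block and of the singletons. On a dense open subset of $U$ we can write $P(x,z)=Q(z)K_z(x)$. Here $Q$ is a product distribution, and the $L$ tables $K_z$ have the same one-variable marginals $p$.

The log-likelihood separates into a term in $Q$ and a term in $K$. The first has one critical point. So $\mu$ is the ML degree of the affine linear family of tuples $(K_z)$.

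Let $F_p$ be the set of tables with marginals $p$ and no zero entry. Its dimension $\delta$ does not depend on $p$. By Theorem 2, $j(p)=(-1)^\delta\chi(F_p)$ is a nonnegative integer. The function $j(p)$ is constructible, and the tuples with no zero entry that lie over $p$ form $F_p^L$. Summing Euler characteristics over the fibres proves the first assertion, with $\gamma_j=(-1)^{m'}\chi\{p:j(p)=j\}$, where $m'$ is the number of marginal parameters in the block.

For two binary variables with marginal probabilities $a$ and $b$, the entries of a table are $s$, $a-s$, $b-s$ and $1-a-b+s$. Hence
$$F_p=\mathbb C\setminus\{0,\ a,\ b,\ a+b-1\}.$$
Two of the excluded values coincide precisely on the six lines through the sides and diagonals of the unit square.

At the four corners and the centre, $j=1$. On the rest of the six lines, $j=2$, and the Euler characteristic is $4(-1)+2(-2)=-8$. Off the lines, $j=3$, and the Euler characteristic is $1-5+8=4$. □

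For example, with one binary singleton the degree is 9, and with two it is 201. For this subclass, the term in $K$ is concave on the probability region, so the estimate can still be found numerically by convex optimization.

## 7 Conclusion

We have determined the ML degree of binary full PI models exactly. For every fixed cardinality we have found its growth up to a factor $e^{o(\omega_f)}$, and we have given a closed form for a family of partial models. The constraints that make a full PI model compact also make its estimate an algebraic function of very high degree. Complete solution of the likelihood equations is therefore practical only for very small PI models.

The results count complex solutions. They do not give the number of local maxima inside the probability region, or the cost of approximating the score. The sharp growth rate also remains open for mixed cardinalities with $r=O(n^2)$, where only $O(\log n)$ variables are non-binary.
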